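# A sharp semi-local convergence criterion for a two-step derivative-free method with divided differences Lipschitz in one argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step derivative-free method of G. Argyros, M. Argyros, I. K. Argyros and S. George for equations in Banach spaces. We prove semi-local convergence when the divided difference is Lipschitz in its first argument on a set containing the initial data and an explicit ball. No center condition is needed. The criterion cannot be weakened in terms of the constants it uses, and the error bounds are attained. If a center condition also holds, we obtain a closed-form two-constant criterion that covers every case in which the earlier majorizing sequence has positive denominators. The center condition alone suffices under a more restrictive inequality.

**Key words:** *Banach space, derivative-free method, divided difference, semi-local convergence, sharp error bounds*

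**2020 Mathematics Subject Classification:** *65J15, 47J25, 65H10*

## 1. Introduction

Throughout, $X$ and $Y$ are Banach spaces, and $U(x,r)$, $\bar U(x,r)$ are the open and closed balls with center $x$ and radius $r$. Our aim is to compute a solution $x_*$ of

$$F(x)=0, \tag{1}$$

where $F:\Omega\subseteq X\to Y$ is continuous. For all $x,y\in\Omega$ we are given a divided difference, that is, a bounded linear operator $[x,y;F]:X\to Y$ with $[x,y;F](x-y)=F(x)-F(y)$. It need not be symmetric in $x$ and $y$. Starting from $x_0,y_0$, the method under study is

$$z_n=\frac{x_n+y_n}{2},\qquad x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-B_{n+1}^{-1}F(x_{n+1}), \tag{2}$$

where $A_n=[z_n,x_n;F]$, $B_{n+1}=[z_n,x_{n+1};F]$ and $n\ge0$.

Method (2) was analyzed in [1] by means of recurrent functions, under the two conditions

$$\|A_0^{-1}([x,y;F]-[z,y;F])\|\le L\|x-z\|,\qquad x,y,z\in D, \tag{L}$$

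$$\|A_0^{-1}([x,y;F]-A_0)\|\le L_0(\|x-z_0\|+\|y-x_0\|),\qquad x,y\in\Omega. \tag{C}$$

Here $L,L_0>0$ and $D\subseteq\Omega$. The criterion of [1] is not sharp, and a factor 2 has to be restored in it (see Example 1). We know of no later improvement for this method.

To describe our results, let

$$\|x_1-x_0\|\le\eta,\quad \|y_0-x_0\|\le s,\quad \|x_1-z_0\|\le\nu,\quad \|A_0^{-1}(B_1-A_0)\|\le\beta. \tag{3}$$

One may always take $\nu=\eta+s/2$. In the following statements, the domains must contain the initial data and the balls specified in Section 2.

- Under (L) alone, the method converges if
$$\sqrt{\beta}+\sqrt{L\nu}\le1. \tag{4}$$
For every positive triple $(L,\beta,\nu)$ violating (4), some equation with these bounds has no solution. If (C) holds with $L_0=L$, or if the divided difference is symmetric, the exact criterion in terms of $(L,\eta,s)$ is $Ls/2+2\sqrt{L\eta}\le1$.

- Under (L) and (C), the method converges if
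$$L_0\eta+\ell\nu+\sqrt{2\ell(L+\ell)\eta\nu}\le1,\qquad \ell=\min\{L,L_0\}. \tag{5}$$
This inequality holds whenever the majorizing sequence of [1] has positive denominators. So it contains the corrected theorem of [1], and any refinement based on the same sequence.

- Under (C) alone, the method converges if (19) below holds. For $s=0$ it is enough that $L_0\eta\le0.13$.

We do not claim that (19) is optimal, or that (5) is optimal when $L\ne L_0$.

Majorizing sequences go back to Kantorovich [8]. Sharp criteria of the form $Lc+2\sqrt{L\eta}\le1$, with quadratic extremal functions, are classical for the secant method; see Potra [9] and Potra and Pták [10]. That theory controls both arguments of the divided difference, for instance through Schmidt's consistency condition [11]. Center conditions and restricted domains for secant-type methods were developed by Argyros and his coauthors [2], [4], [6]. The use of the center constant in the first residual is taken from [5]. For Newton's method under a center condition alone, see [3], [7].

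Our improvement rests on two observations. First, (L) already implies the consistency condition at interior points, with the same constant. Second, the steps $x_{n+1}-x_n$ and $z_n-x_n$ partly cancel in $x_{n+1}-z_n$, whereas [1] adds their lengths.

Section 2 contains the convergence analysis, and Section 3 contains the examples.

## 2. Semi-local convergence

Let $0<\ell\le L$, $\beta\ge0$, $\nu\ge0$ and $\mu>0$. Put

$$t_1=0,\quad v_0=\nu,\quad \mu_1=\mu,\quad b_1=1-\beta,\quad p_1=1-\beta-\ell\nu,$$

and define, for $n\ge1$,

$$\begin{gathered}
u_n=\frac{\mu_n}{2b_n},\qquad a_n=p_n-\ell u_n,\qquad d_n=\frac{\mu_n}{a_n},\\
v_n=\min\Big\{\frac{\mu_n/2+L(v_{n-1}+u_n)u_n}{a_n},\ d_n+u_n-\mu_n\Big\},\\
t_{n+1}=t_n+d_n,\quad p_{n+1}=p_n-2\ell d_n,\quad b_{n+1}=a_n-\ell d_n,\quad \mu_{n+1}=Ld_nv_n.
\end{gathered} \tag{6}$$

We call (6) *admissible* if all denominators $a_n,b_n$ are positive. As long as they are positive, they do not exceed 1. Hence $d_n\ge\mu_n$, the numbers $u_n,d_n,v_n,\mu_{n+1}$ are positive, and induction gives

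$$a_n\le p_n\le b_n,\qquad 2u_n\le d_n,\qquad b_{n+1}-p_{n+1}=\ell(d_n-u_n)\ge0. \tag{7}$$

In the admissible case $p_n=p_1-2\ell t_n>0$. Therefore $\{t_n\}$ increases strictly to a limit $t_*\le p_1/(2\ell)$, and $\mu_n\le d_n\to0$.

We begin with an explicit condition for admissibility.

**Lemma 1.** *Suppose that*

$$\beta+\ell\nu+\sqrt{2(L+\ell)\mu}\le1. \tag{8}$$

*If $\ell<L$, suppose also that $\beta\nu\le\mu$. Then (6) is admissible.*

*If $\ell=L$, put $f(t)=Lt^2-p_1t+\mu$ and $\Delta=p_1^2-4L\mu$. Then $\mu_n=f(t_n)$, $t_*=(p_1-\sqrt\Delta)/(2L)$, and the numbers $r_n=t_*-t_n$ satisfy*

$$r_{n+1}=\frac{Lr_n(r_n-u_n)}{a_n}\le\frac{Lr_n^2}{\sqrt\Delta+2Lr_n}. \tag{9}$$

**Proof.** Put $m=L+\ell$ and $\theta=1-\ell/L$. We prove by induction that

$$p_n>0,\qquad 2m\mu_n\le p_n^2, \tag{10}$$

$$a_nv_n\le\mu_n-p_nu_n+Lu_n^2+\theta\mu_n/2. \tag{11}$$

Two facts are used at each step. Since $b_n\ge p_n$ and $2\ell\le m$, (10) implies

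$$u_n\le\frac{p_n}{4m},\qquad a_n\ge\frac78p_n,\qquad d_n\le\frac{4p_n}{7m},\qquad p_{n+1}\ge\frac37p_n. \tag{12}$$

In particular, the denominators at step $n$ are positive. Also, since $b_nu_n=\mu_n/2$, the first entry of the minimum in (6) shows that (11) follows from

$$Lv_{n-1}\le b_n-p_n+\theta b_n. \tag{13}$$

*The case $n=1$.* Here (10) follows from (8), and (13) reads $\theta L\nu\le\theta b_1$. This is true if $\ell=L$ or $L\nu\le b_1$. In the remaining case $\ell<L$ and $p_1<(L-\ell)\nu$, so that

$$2\beta\le\frac{2\mu}{\nu}\le\frac{p_1^2}{m\nu}\le\frac{L-\ell}{m}\,p_1\le\theta b_1.$$

The second entry of the minimum, together with $\mu_1=2(1-\beta)u_1$ and $a_1\le1$, now gives

$$a_1v_1\le\mu_1-a_1u_1+2\beta a_1u_1\le\mu_1-p_1u_1+\ell u_1^2+\theta\mu_1/2.$$

So (11) holds for $n=1$ in every case.

*The induction step.* Assume (10) and (11) for some $n$, and write $p,u,a,d,v$ for the terms with index $n$. Then

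$$Lav\le\frac{(3L-\ell)p^2}{4m}-Lpu+L^2u^2\le\Big(\frac{Lp}{m}-\ell u\Big)^2.$$

Indeed, the last expression exceeds the middle one by

$$\frac{(L-\ell)^2p^2}{4m^2}+(L-\ell)u\Big(\frac{Lp}{m}-mu\Big),$$

which is nonnegative because $mu\le p/4\le Lp/m$. Since $Lp/m-\ell u=a-\ell p/m>0$, we obtain

$$2m\mu_{n+1}=\frac{2m\mu_n\,Lav}{a^2}\le\Big(p-\frac{\ell p^2}{ma}\Big)^2\le\Big(p-\frac{2\ell\mu_n}{a}\Big)^2=p_{n+1}^2.$$

Together with (12), this is (10) for $n+1$.

Next, (11) can be written as $v\le d-u+(L-\ell)u^2/a+\theta d/2$. By (12), $Lu\le a$ and $\frac32md\le\frac67p\le a$. Hence

$$Lv-\ell(d-u)\le(L-\ell)\Big(\frac32d-u+\frac{Lu^2}{a}\Big)\le\frac32\theta Ld\le\theta(a-\ell d)=\theta b_{n+1}.$$

By (7), this is (13) for $n+1$, and (11) for $n+1$ follows. Thus (6) is admissible.

*The case $\ell=L$.* We claim that $\mu_n=f(t_n)$ and $Lv_{n-1}=b_n-p_n$. Both equalities hold for $n=1$. If they hold for $n$, the first entry of the minimum equals $d_n-u_n$. The second entry is not smaller, because $\mu_n\le2u_n$. So $v_n=d_n-u_n$, and (7) gives $Lv_n=b_{n+1}-p_{n+1}$. As $p_n=-f'(t_n)$, we also have

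$$f(t_{n+1})=\mu_n-p_nd_n+Ld_n^2=Ld_n(d_n-u_n)=\mu_{n+1}.$$

This proves the claim. Therefore $f(t_*)=0$, and $t_*\le p_1/(2L)$ is the smaller root of $f$. It follows that $\mu_n=r_n(p_n-Lr_n)$ and $p_n=\sqrt\Delta+2Lr_n$. Thus $a_nr_{n+1}=a_nr_n-\mu_n=Lr_n(r_n-u_n)$. Finally, $(r_n-u_n)/a_n\le r_n/p_n$ because $Lr_n\le p_n$, and (9) follows. □

In the proofs of Lemma 2 and of the convergence and uniqueness results, we replace $F$ by $A_0^{-1}F$. This leaves the iterates unchanged and makes $A_0=I$. We also write $[x,y]$ for $[x,y;F]$.

The next lemma is what allows us to drop (C).

**Lemma 2.** *Let (L) hold, and let $w$ be an interior point of $D$. Then $F$ is Fréchet differentiable at $w$, $F'(w)=[w,w;F]$, and*

$$\|A_0^{-1}([x,y;F]-F'(w))\|\le L(\|x-w\|+\|y-w\|),\qquad x,y\in D. \tag{14}$$

**Proof.** For all small $h$, condition (L) gives

$$\|F(w+h)-F(w)-[w,w]h\|=\|([w+h,w]-[w,w])h\|\le L\|h\|^2.$$

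So $F'(w)=[w,w]$. Expanding the same increment through the point $y$, we get

$$\begin{aligned}
F(w+h)-F(w)&=[w+h,y](w+h-y)-[w,y](w-y)\\
&=[w,y]h+([w+h,y]-[w,y])(w+h-y).
\end{aligned}$$

Comparison of the two formulas yields

$$\|([w,y]-F'(w))h\|\le L\|h\|(\|y-w\|+2\|h\|).$$

Take $h=\varepsilon k$ with $\|k\|=1$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\|[w,y]-F'(w)\|\le L\|y-w\|$. Adding $\|[x,y]-[w,y]\|\le L\|x-w\|$ proves (14). □

We can now state the main result.

**Theorem 1.** *Suppose that:*

(i) *$x_0,z_0\in\Omega$, the operator $A_0$ is invertible, $x_1\in\Omega$, the bounds (3) hold, and $\|A_0^{-1}F(x_1)\|\le\mu$ with $\mu>0$.*

(ii) *Condition (L) holds on a set $D\subseteq\Omega$ containing $z_0$.*

(iii) *Either $\ell=L$, or else (C) holds with $L_0<L$ and $\ell=L_0$, $\beta=L_0\eta$, $\mu=\beta\nu$.*

(iv) *Inequality (8) holds or, more generally, (6) is admissible.*

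(v) *$U(x_1,t_*)\subseteq D$ and $\bar U(x_1,t_*)\subseteq\Omega$.*

*Then method (2) is well defined, $x_n,y_n\in U(x_1,t_*)$ for $n\ge1$, and both sequences converge to a solution $x_*\in\bar U(x_1,t_*)$ of (1). Moreover, for $n\ge1$,*

$$\|y_n-x_n\|\le2u_n,\qquad \|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x_*-x_n\|\le t_*-t_n. \tag{15}$$

**Proof.** By (iii), (iv) and Lemma 1, the sequence (6) is admissible. We first show that

$$\|[x,y]-I\|\le1-p_1+\ell(\|x-x_1\|+\|y-x_1\|),\qquad x,y\in D. \tag{16}$$

If $\ell<L$, this follows from (C) and the triangle inequality, since $1-p_1=L_0(\eta+\nu)$. If $\ell=L$, apply Lemma 2 at $w=x_1$, which is interior to $D$ by (v), and use

$$\|F'(x_1)-I\|\le\|[x_1,x_1]-[z_0,x_1]\|+\|B_1-I\|\le L\nu+\beta=1-p_1.$$

We now prove by induction that $x_n$ is defined, $z_{n-1}\in D$, and

$$\|x_n-x_1\|\le t_n,\quad \|x_n-z_{n-1}\|\le v_{n-1},\quad \|F(x_n)\|\le\mu_n,\quad \|B_n-I\|\le1-b_n. \tag{17}$$

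For $n=1$ these statements are hypotheses. Assume them for some $n$.

By the Banach lemma, $B_n$ is invertible and $\|B_n^{-1}\|\le1/b_n$. Thus $\|y_n-x_n\|\le2u_n$ and $\|z_n-x_n\|\le u_n$. By (7), $t_n+2u_n\le t_{n+1}<t_*$, so $y_n,z_n\in U(x_1,t_*)$. From (16),

$$\|A_n-I\|\le1-p_1+\ell(2t_n+u_n)=1-a_n.$$

Hence $A_n$ is invertible, $\|A_n^{-1}\|\le1/a_n$, $\|x_{n+1}-x_n\|\le d_n$ and $\|x_{n+1}-x_1\|\le t_{n+1}$. Using (16) again,

$$\|B_{n+1}-I\|\le1-p_1+\ell(t_n+u_n+t_{n+1})=1-b_{n+1}.$$

We estimate $x_{n+1}-z_n$ in two ways. Since $B_n(z_n-x_n)=-\frac12F(x_n)$, we have

$$-A_n(x_{n+1}-z_n)=F(x_n)+A_n(z_n-x_n)=\tfrac12F(x_n)+(A_n-B_n)(z_n-x_n).$$

The divided differences $A_n$ and $B_n$ have the same second argument. So (L) gives $\|A_n-B_n\|\le L\|z_n-z_{n-1}\|\le L(u_n+v_{n-1})$, and $\|x_{n+1}-z_n\|$ is at most the first entry of the minimum in (6). We also have

$$x_{n+1}-z_n=-\tfrac12F(x_n)+(I-A_n)(x_{n+1}-x_n)-(I-B_n)(z_n-x_n).$$

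The norm of the right side is at most $\mu_n/2+(1-a_n)d_n+(1-b_n)u_n=d_n+u_n-\mu_n$. Therefore $\|x_{n+1}-z_n\|\le v_n$.

Finally, the identity

$$F(x_{n+1})=([x_{n+1},x_n]-[z_n,x_n])(x_{n+1}-x_n)$$

and (L) give $\|F(x_{n+1})\|\le Lv_nd_n=\mu_{n+1}$. This completes the induction.

Since $\sum d_n=t_*$, the sequence $\{x_n\}$ converges to some $x_*\in\bar U(x_1,t_*)$, and (15) holds. As $u_n\to0$, also $y_n\to x_*$. As $\mu_n\to0$ and $F$ is continuous, $F(x_*)=0$. □

Estimate (16) also gives a region of uniqueness.

**Proposition 1.** *Under the hypotheses of Theorem 1, every solution of (1) in $D\cap U(x_1,p_1/\ell-t_*)$ equals $x_*$.*

**Proof.** Let $w$ be such a solution, and put $c=p_1-\ell(\|w-x_1\|+t_*)>0$. By (16), $\|[w,x_n]^{-1}\|\le1/c$ for $n\ge1$. Since $[w,x_n](w-x_n)=-F(x_n)$, we get $\|w-x_n\|\le\mu_n/c\to0$. □

Particular choices of the parameters give the criteria announced in Section 1.

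**Corollary 1.** *Let $A_0$ be invertible, let (L) hold on a set $D$ containing $x_0,z_0,x_1$, and let (3) hold with $\eta,\nu,\beta>0$. In each of the following cases the conclusions of Theorem 1 hold, provided that (v) holds for the indicated parameters.*

(a) *$\sqrt\beta+\sqrt{L\nu}\le1$. Here $\ell=L$ and $\mu=\beta\nu$.*

(b) *The point $z_0$ is interior to $D$, and $Ls/2+2\sqrt{L\nu}\le1$. Here $\ell=L$, $\beta=L(\nu+s/2)$ and $\mu=\beta\nu$.*

(c) *Either (C) holds with $L_0=L$ or the divided difference is symmetric, and $Ls/2+2\sqrt{L\eta}\le1$. Here $\ell=L$, $\nu=\eta+s/2$, $\beta=L\eta$ and $\mu=\beta\nu$.*

(d) *Conditions (C) and (5) hold. Here $\ell=\min\{L,L_0\}$, $\beta=L_0\eta$ and $\mu=\ell\eta\nu$.*

**Proof.** We have $F(x_0)=-A_0(x_1-x_0)$ and $F(z_0)=-A_0(x_1-z_0)$. Hence

$$F(x_1)=(B_1-A_0)(x_1-z_0)=([x_1,x_0]-A_0)(x_1-x_0).$$

So both $\beta\nu$ and $L\eta\nu$ are valid choices of $\mu$. For $\ell=L$ and $\mu=\beta\nu$, the left side of (8) is $(\sqrt\beta+\sqrt{L\nu})^2$. This proves (a).

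Now consider $B_1-A_0=[z_0,x_1]-[z_0,x_0]$. In case (b), Lemma 2 at $w=z_0$ bounds its norm by $L(\nu+s/2)$. In case (c), the bound $L\eta$ follows from (C), or from (L) and symmetry. Both cases then reduce to (a), because

$$\sqrt{\xi+\sigma}+\sqrt\xi\le1\iff\sigma+2\sqrt\xi\le1\qquad(\xi,\sigma\ge0).$$

In case (d), condition (C) gives the bound $L_0\eta$, and (8) becomes (5). □

The first three criteria are exact, for all values of the constants.

**Theorem 2.** *Fix the constants occurring in the inequality of case (a), (b) or (c) of Corollary 1. There are a real quadratic polynomial $F$ on $\Omega=D=\mathbb R$ and starting points that satisfy all the other hypotheses of that case, as well as (C) with every $L_0\ge L$, and that have the following property.*

1. *If the inequality holds, all three estimates in (15) are equalities for every $n\ge1$.*
2. *If the inequality fails, $F$ has no zero.*

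**Proof.** Put $\eta=\beta/L$ in case (a), $\eta=\nu+s/2$ in case (b), and $\nu=\eta+s/2$ in case (c). In every case the parameters are then $\ell=L$, $\beta=L\eta$, $\mu=L\eta\nu$, and the inequality is equivalent to $\sqrt{L\eta}+\sqrt{L\nu}\le1$. Take

$$F(x)=Lx^2-p_1x+L\eta\nu,\qquad p_1=1-L(\eta+\nu),\qquad x_0=-\eta,\qquad y_0=\eta-2\nu,$$

with the symmetric divided difference $[x,y;F]=L(x+y)-p_1$. Then

$$z_0=-\nu,\quad A_0=-1,\quad F(x_0)=\eta,\quad x_1=0,\quad B_1=-(1-L\eta),\quad |y_0-x_0|=2|\eta-\nu|.$$

So the prescribed bounds hold, together with (L), and (C) holds for every $L_0\ge L$.

Suppose that the inequality holds. Lemma 1 gives $F(t_n)=\mu_n$. Induction in (2) then yields $x_n=t_n$, $B_n=-b_n$, $z_n=t_n+u_n$ and $A_n=-a_n$ for $n\ge1$. This proves the first assertion.

Suppose that it fails. The discriminant of $F$ is

$$\big(1-(\sqrt{L\eta}+\sqrt{L\nu})^2\big)\big(1-(\sqrt{L\eta}-\sqrt{L\nu})^2\big).$$

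Repeat the construction with $c\eta,c\nu$ in place of $\eta,\nu$, where $c<1$ is slightly larger than $(\sqrt{L\eta}+\sqrt{L\nu})^{-2}$. The prescribed upper bounds remain valid. The first factor of the discriminant is now negative and the second is positive, so $F$ has no zero. □

We turn to the comparison with [1]. Denote the majorizing sequences in [1, formula (3)] by $\{T_n\}$ and $\{S_n\}$. Put $\nu=\eta+s/2$, $\bar d_n=T_{n+1}-T_n$ and $\bar u_n=(S_n-T_n)/2$. In these variables, that formula is recurrence (6), written with bars, after three changes:

- $\ell$ is replaced by $L_0$;
- the minimum is replaced by $\bar v_n=\bar d_n+\bar u_n$;
- the initial values are $T_1=\eta$, $\bar\mu_1=L\eta\nu$, $\bar b_1=1-L_0(\eta+s)$ and $\bar p_1=1-L_0(\eta+\nu)$.

**Proposition 2.** *Let $\eta>0$, $\nu=\eta+s/2$ and $\ell=\min\{L,L_0\}$. If all denominators $\bar a_n,\bar b_n$ are positive, then*

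$$L_0(\eta+\nu)+2\sqrt{L\ell\eta\nu}\le1. \tag{18}$$

*Consequently (5) holds. Moreover, with the parameters of Corollary 1(d),*

$$\eta+t_*\le\lim_{n\to\infty}T_n\le\rho:=\frac1{2L_0}-\frac s4.$$

**Proof.** Since $\bar p_n=1-L_0(s/2+2T_n)\ge\bar a_n>0$, the increasing sequence $\{T_n\}$ is bounded by $\rho$. Hence $\bar\mu_n\le\bar d_n\to0$. Put $\Delta_n=\bar p_n^2-4\ell\bar\mu_n$. We have

$$0<\bar p_{n+1}\le\bar p_n-2\ell\bar d_n,\qquad \bar\mu_{n+1}\ge\ell\bar d_n^2,\qquad \bar\mu_n\le\bar p_n\bar d_n.$$

Therefore $\Delta_{n+1}\le\bar p_n^2-4\ell\bar p_n\bar d_n\le\Delta_n$. Thus $\Delta_1\ge\Delta_n\ge-4\ell\bar\mu_n$ for all $n$, and so $\Delta_1\ge0$. This is (18). It implies (5), because $\ell\le L_0$ and $2\ell(L+\ell)\le4L\ell$.

The inequalities $\mu_n\le\bar\mu_n$, $b_n\ge\bar b_n$, $p_n\ge\bar p_n$ hold for $n=1$. If they hold for $n$, they give successively $u_n\le\bar u_n$, $a_n\ge\bar a_n$, $d_n\le\bar d_n$ and $v_n\le\bar v_n$. Hence they hold for $n+1$. Summing $d_n\le\bar d_n$ gives $\eta+t_*\le\lim T_n$. □

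In [1], condition (L) is imposed on $D=\Omega\cap U(x_0,\rho)$. The proof there applies it at $z_0$, so we count $z_0\in D$ among the hypotheses. It is also assumed that $\bar U(x_0,\lim T_n)\subseteq\Omega$. By Proposition 2, these assumptions imply (v). Thus Theorem 1 contains the corrected theorem of [1], with the same constants and domains. For $L\ne L_0$, the left side of (5) is strictly smaller than that of (18).

By Lemma 2, condition (L) forces $F$ to be differentiable in the interior of $D$. The following complement does not use (L).

**Theorem 3.** *Let $x_0,z_0\in\Omega$, let $A_0$ be invertible, and let (C) and the first three bounds in (3) hold. Suppose that*

$$\frac{L_0s}{2}+\sqrt{\frac49+2L_0\eta(2+L_0\nu)}\le1 \tag{19}$$

*and that $V:=\bar U(x_0,R)\subseteq\Omega$, where $R=\frac1{6L_0}-\frac s4$. Then method (2) is well defined and converges to a solution $x_*\in V$ of (1), with*

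$$\|x_*-x_n\|\le9L_0\eta\nu\,(5/6)^{n-1},\qquad n\ge1.$$

**Proof.** Put $\mu=L_0\eta\nu$. Inequality (19) gives $R\ge0$ and

$$\eta+L_0R(R+s/2)+\mu/2\le R.$$

In particular $x_1\in V$ and $\|B_1-I\|\le L_0\eta\le1/3$. Hence $\|F(x_1)\|=\|(B_1-I)(x_1-z_0)\|\le\mu$. For $x,y\in V$, condition (C) gives $\|[x,y]-I\|\le1/3$.

Let $M$ be any operator with $\|M-I\|\le1/3$, so that $\|M^{-1}-I\|\le1/2$. If $x\in V$ and $\|F(x)\|\le\mu$, then

$$x-M^{-1}F(x)-x_0=(x_1-x_0)+(I-[x,x_0])(x-x_0)-(M^{-1}-I)F(x).$$

The right side has norm at most $\eta+L_0(R+s/2)R+\mu/2\le R$. Thus $x-M^{-1}F(x)\in V$.

Suppose that $x_n\in V$, $\|F(x_n)\|\le\mu$ and $\|B_n-I\|\le1/3$. Taking $M=B_n$ gives $y_n\in V$, and so $z_n\in V$. Taking $M=A_n$ then gives $x_{n+1}\in V$, and so $\|B_{n+1}-I\|\le1/3$. Moreover,

$$F(x_{n+1})=(B_{n+1}-A_n)(x_{n+1}-z_n)=-(B_{n+1}-A_n)\big(A_n^{-1}-\tfrac12B_n^{-1}\big)F(x_n).$$

The two operator factors have norms at most $\frac23$ and $\frac12+\frac12+\frac14=\frac54$. Hence $\|F(x_{n+1})\|\le\frac56\|F(x_n)\|$, and the induction continues. Summing $\|x_{n+1}-x_n\|\le\frac32\mu(5/6)^{n-1}$ and using the continuity of $F$ completes the proof. □

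**Remark.** If $\ell=L$ and inequality (8) is strict, then (9) and (15) give convergence of R-order at least two. In this case $a_n,b_n\to\sqrt\Delta$ and $u_n/r_n=(p_n-Lr_n)/(2b_n)\to1/2$. Hence $r_{n+1}/r_n^2\to L/(2\sqrt\Delta)>0$. By Theorem 2, the order two cannot be raised, even for quadratic polynomials.

## 3. Numerical examples

**Example 1.** Let $F(x)=x^2-x+0.255$ on $\mathbb R$ and $x_0=y_0=0$. Then $L=L_0=1$, $s=0$ and $\eta=0.255$. The constants of [1, Lemma 1] satisfy

$$\gamma_0=0.571\ldots<\gamma=\sqrt[3]4-1=0.587\ldots<1-L_0\eta.$$

So the criterion printed in [1] holds, although $F$ has no real zero. The cause is a factor 2 lost between formulas (20) and (21) of that paper. With this factor restored, the criterion requires $2L_0\eta\le(1-\gamma)(1-L_0s/2)$, where $\gamma\in(0,1)$ solves $L_0\gamma^2(\gamma+3)=3L(1-\gamma)$.

The table lists the upper limits on $L_0\eta$ for $s=0$ and $\nu=\eta$, rounded to three decimals.

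| $L/L_0$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Corrected criterion of [1], at most | 0.206 | 0.151 | 0.052 | 0.006 |
| Any criterion based on the sequence of [1], at most, by (18) | 0.250 | 0.207 | 0.120 | 0.045 |
| Criterion (5) | 0.250 | 0.225 | 0.149 | 0.062 |
| Criterion (19) | 0.130 | 0.130 | 0.130 | 0.130 |

Theorem 2, applied with the constant $L_0$, shows that no valid limit can exceed $1/4$ when $L\ge L_0$. So for $s=0$ and every $L\ge L_0$, the better of (5) and (19) is within a factor 2 of the optimum.

**Example 2.** We take the test operator of [1],

$$F(\xi)=\Big(e^{\xi_1}-1,\ \frac{e-1}{2}\xi_2^2+\xi_2,\ \xi_3\Big)^T,$$

on the unit ball of $\mathbb R^3$ with the maximum norm. The divided difference is the diagonal matrix of the scalar divided differences. In [1] the starting points lie within $10^{-3}$ of the solution $x_*=0$. We start instead from $x_0=y_0=(\frac12,\frac12,\frac12)^T$. Then

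$$x_1\approx(0.1065,\ 0.1155,\ 0)^T,\qquad \|A_0^{-1}(B_1-A_0)\|\approx0.1777,\qquad \|A_0^{-1}F(x_1)\|\approx0.0683.$$

So we may take $\eta=\nu=1/2$, $\beta=0.18$ and $\mu=0.07$. Condition (L) holds on $D=\bar U(0,1/2)$ with $L=1/2$. For $\ell=L$, the left side of (8) is $0.43+\sqrt{0.14}<0.81$. Lemma 1 gives $t_*=0.14$, so $\bar U(x_1,t_*)\subset D$. Theorem 1 guarantees convergence and gives $\|x_*-x_1\|\le0.14$, against a true error of about $0.1155$.

On the other hand, (C) at $x=y=x_0+(t,0,0)^T$ requires $e^t-1\le2L_0t$ for small $t>0$, so $L_0>1/2$. Condition (L) on any neighborhood of $x_0$ requires $L\ge1/2$. Hence (18) fails, and the majorizing sequence of [1] cannot certify this starting point.

**Example 3.** In the Euclidean plane with standard basis $e_1,e_2$, let $M=\operatorname{diag}(1,\frac12)$ and

$$F(x)=Mx-\tfrac1{16}e_2,\qquad [x,y;F]h=Mh+\varphi(y)\det(x-y,h)\,e_2,$$

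where $\varphi(0)=1$ and $\varphi(y)=-1$ for $y\ne0$. For $x_0=0$ and $y_0=e_1$ we get $A_0=I$ and $x_1=e_2/16$. Condition (L) holds with $L=1$, although the divided difference is discontinuous in its second argument. So (L) is strictly weaker than a Lipschitz condition in both arguments.

Here $s=1$ and $\eta=1/16$, so $Ls/2+2\sqrt{L\eta}=1$. However, $F(x_1)\ne0$ and $B_1e_2=0$, so the method breaks down. Thus the assumption of (C) or symmetry cannot be omitted from Corollary 1(c), although cases (a) and (b) need neither.
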